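# On the cost of deriving disjunction convex hulls from big-M lifting for randomly rotated polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu and Lee showed that full optimal big-M lifting gives the convex hull of a disjunction of $n+1$ polytopes in $\mathbb R^d$ when $d\le2$. They asked whether one further round of MIR inequalities suffices for $d\ge3$. We determine how much work remains when the polytopes are independent uniformly random rotations of any fixed full-dimensional polytope, with $d\ge 3$ fixed and $n\to\infty$.

The following statements hold with probability tending to one, for all but a vanishing fraction of the facets of the hull, with sizes given up to polylogarithmic factors. The smallest branch-and-bound tree that derives the facet has $n^{\beta_d}$ leaves, for an explicit exponent with $\beta_3=1/3$, $\beta_4=2/5$, $\beta_5=6/13$ and $1-\beta_d\sim\sqrt{2/d}$. The least number of big-M inequalities from which the facet can be derived is $n^{(d-2)/(2d-3)}$, and this is also a lower bound on the size of branch-and-cut proofs with split cuts. For $d\in\{3,4\}$ the two exponents coincide, and the facet has MIR rank $(\beta_d+o(1))\log_2n$.

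## Introduction

A choice among several polytopes is commonly modeled with binary variables and "big-M" coefficients. Even with the best coefficients, the continuous relaxation can be larger than the convex hull, and the difference must be removed by branching or cutting.

For a small example, taken from [QL24], let $z=0$ select $\{x\in\mathbb R^3: x_j\le5,\ \sum_jx_j\ge14\}$, and let $z=1$ select $\{x\in\mathbb R^3:x_j\ge0,\ \sum_jx_j\le1\}$. The optimal big-M inequalities are

$$4-4z\le x_j\le5-4z,\qquad 14-14z\le x_1+x_2+x_3\le15-14z .$$

They do not imply the facet-describing inequality $x_1+x_2\le10-9z$. One aggregation of them gives $x_1+x_2\le10-8z$, which is exact for $z=0$. Another gives $x_1+x_2\le11-10z$, which is exact for $z=1$. A single branching, or a single mixed-integer rounding (MIR) step, combines the two.

Qu and Lee [QL24] proved that no such step is needed in dimension $d\le2$, or for axis-parallel boxes. They also proved that one round of MIR inequalities suffices for a family generalizing the example. They suggested that one round might always suffice, and singled out the case $d=3$.

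With $n+1$ polytopes, a facet needs between $1$ and $n+1$ aggregations. Our goal is to find the typical number. For randomly rotated polytopes it is essentially a power of $n$, and the exponent depends only on the dimension. For instance, for randomly rotated cubes in $\mathbb R^3$, almost every facet needs $n^{1/3+o(1)}$ leaves or cuts, and $(\frac13+o(1))\log_2n$ rounds of MIR inequalities.

**Main contributions and organization.** In §1, we define the formulation and four measures of the cost of a facet. In §2, we give two results for arbitrary polytopes: a formula for the smallest branch-and-bound tree (Theorem 1), and a lower bound that also covers cuts (Theorem 2). In §3, we state our main result, which gives sharp exponents for random rotations in every fixed dimension $d\ge3$ (Theorem 3). For $d\in\{3,4\}$ it also determines the number of cuts and rounds (Corollary 4). For $d\ge5$, our bounds on cuts and rounds do not match. We prove the upper bounds in §4 and the lower bounds in §5, and §6 lists open questions.

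**Terminology.** The *normal cone* of a polytope at a vertex consists of the objective vectors maximized there. We write $\operatorname{vol}(v_1,\dots,v_m)$ for the $m$-dimensional volume of the parallelotope spanned by the $v_l$. Also, $t^+:=\max\{t,0\}$, norms are Euclidean, and $\mathbf e_l$ is a standard unit vector.

## 1. Definitions

### 1.1. Model and notation

Let $N_0:=\{0,\dots,n\}$, and let $\mathcal P_i\subset\mathbb R^d$, $i\in N_0$, be full-dimensional polytopes. Put $h_i(w):=\max\{w^\top x:x\in\mathcal P_i\}$. With $\mathbf e_0:=0\in\mathbb R^n$, the convex hull of the disjunction is

$$\mathcal D:=\operatorname{conv}\bigcup_{i\in N_0}\bar{\mathcal P}_i,\qquad \bar{\mathcal P}_i:=\mathcal P_i\times\{\mathbf e_i\}\subset\mathbb R^{d+n}.$$

Put $\lambda_i:=z_i$ for $i\ge1$, and $\lambda_0:=1-\sum_iz_i$. Every linear inequality in $(x,z)$ can be written as $w^\top x\le\sum_{i\in N_0}b_i\lambda_i$, which we abbreviate to $(w,b)$. For $S\subseteq N_0$, let

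$$\Delta_S:=\{(x,z):\lambda\ge0,\ \lambda_i=0\text{ for }i\notin S\}.$$

We use Farkas' lemma in the following form. Suppose that finitely many inequalities $(w^j,b^j)$ define a nonempty subset of $\Delta_S$ on which $(w,b)$ is valid. Then there is $\mu\ge0$ with

$$w=\sum_j\mu_jw^j,\qquad b_i\ge\sum_j\mu_jb^j_i\quad(i\in S).\tag{1}$$

### 1.2. Full optimal big-M lifting

Let $L(w)$ denote the inequality $w^\top x\le\sum_ih_i(w)\lambda_i$. A *row* is a unit outer facet normal of some $\mathcal P_i$. The full optimal big-M liftings of [QL24] are the inequalities $L(a)$ for rows $a$. Let $\mathcal Q$ be the set of points of $\Delta_{N_0}$ that satisfy all of them.

An inequality $(w,b)$ is valid for $\mathcal D$ exactly when $b_i\ge h_i(w)$ for all $i$. So every facet of $\mathcal D$ is described by some $\lambda_i\ge0$, or by $L(u)$ for a unique unit vector $u$.

If $F_i$ is the face of $\mathcal P_i$ maximizing $u$, then $L(u)$ describes a face of dimension $n+\dim\sum_iF_i$. Thus it describes a facet exactly when the edge directions of the $F_i$ span $u^\perp$.

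### 1.3. Deriving an inequality

A *split cut* for a polyhedron is an inequality valid on its intersections with both $\pi^\top z\le\pi_0$ and $\pi^\top z\ge\pi_0+1$, for some integer $\pi,\pi_0$. The *split closure* is obtained by imposing all split cuts. Every MIR inequality is a split cut [NW90]. Our lower bounds allow all split cuts. Our upper bounds use only MIR inequalities, formed with a slack variable.

A *branch-and-cut proof* of $L(u)$ is a finite tree of polyhedra with root $\mathcal Q$, such that $L(u)$ is valid at every leaf. An internal node does one of two things:

- It adds one split cut for its polyhedron.
- It branches by imposing $z\in Z_1,\dots,z\in Z_m$ on its respective children. The $Z_l$ are arbitrary polyhedra that cover the values $\mathbf e_i$ still feasible at the node.

We study four quantities:

- $\operatorname{bb}(u)$ is the least number of leaves in a proof without cuts.
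- $\operatorname{bc}(u)$ is the least total number of leaves and cuts in a proof.
- $\operatorname{rk}(u)$, the *rank*, is the least $t$ for which $L(u)$ is valid for the $t$-th split closure of $\mathcal Q$.
- $\operatorname{rows}(u)$ is the least number of big-M inequalities $L(a)$ that imply $L(u)$ when $z\in\{\mathbf e_0,\dots,\mathbf e_n\}$.

The question of when a small disjunctive formulation is exact goes back to Jeroslow [Jer88], Balas [Bal88] and Blair [Bla90]. Vielma [Vie18] studies $\mathcal D$ as a Cayley embedding. Conforti, Di Summa and Faenza [CDF20] show that exact formulations of polynomial size can require $\Omega(d)$ additional variables. Qu and Lee [QL26a, QL26b] describe $\mathcal D$ for generalized cross polytopes. These works concern the description of the hull, rather than the cost of deriving it.

For branch-and-cut proofs in general, see [BCDJ20]. Polynomial upper bounds on tree size are known for random binary programs with a fixed number of constraints [DDM20], which is a different model from ours. Dey [Dey11] proved logarithmic lower bounds on the split rank of intersection cuts, and the factor of two per round in Theorem 2 is in the same spirit. Branching on subsets of indicators goes back to Beale and Tomlin [BT70]. Grouping right-hand sides that share an optimal dual solution, as in Theorem 1, is called bunching in stochastic programming [BL11].

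## 2. General polyhedral results

A *multiplier* for $u$ is a vector $y\ge0$, indexed by the rows, with $\sum_ay_aa=u$. It yields the inequality $(u,b^y)$, where $b^y_i:=\sum_ay_ah_i(a)$. We say that $y$ *serves* $i$ if $b_i^y=h_i(u)$.

If $\hat x$ maximizes $u$ over $\mathcal P_i$, then $b^y_i-h_i(u)=\sum_ay_a(h_i(a)-a^\top\hat x)\ge0$. Hence

$$y\text{ serves }i\iff\text{every row in the support of }y\text{ is maximized over }\mathcal P_i\text{ at }\hat x.\tag{2}$$

In particular, $y$ serves $i$ whenever its support lies in one normal cone of $\mathcal P_i$.

Let $\chi(u)$ be the least number of multipliers that together serve all of $N_0$. Each $i$ is served by a multiplier supported on the rows of $\mathcal P_i$, so $\chi(u)\le n+1$. In this language, the proof of the common-matrix theorem in [QL24] shows that $\chi(u)=1$ under the hypotheses of that theorem.

**Theorem 1.** *For every $u\neq0$, we have $\operatorname{bb}(u)=\chi(u)$, and this value is attained by branching on splits. Moreover, $L(u)$ can be derived without branching by $\chi(u)-1$ MIR inequalities in $\lceil\log_2\chi(u)\rceil$ rounds.*

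**Theorem 2.** *Let $I\subseteq N_0$, let $p_i\in\mathcal P_i$ for $i\in I$, and let $v\in\mathbb R^d$ satisfy $u^\top v>0$. Suppose that*

*(i) $h_i(u)-u^\top p_i\le\frac12u^\top v$ for all $i\in I$;*

*(ii) for each row $a$, at most $\ell$ indices $i\in I$ have $a^\top(p_i+v)>h_i(a)$, where $\ell\ge1$.*

*Then each of $\operatorname{rows}(u)$, $\operatorname{bc}(u)$ and $2^{\operatorname{rk}(u)}$ is at least $|I|/(4\ell)$.*

In both proofs, the *index set* of a node is the set $S$ of those $i$ for which $\mathbf e_i$ satisfies the branching constraints of the node. These constraints hold throughout $\Delta_S$. The cuts present at the node are valid for $\bar{\mathcal P}_i$, $i\in S$. The index sets of the leaves cover $N_0$.

*Proof of Theorem 1.* In a proof without cuts, consider a leaf with nonempty index set $S$. The inequality $L(u)$ is valid on $\mathcal Q\cap\Delta_S$, so (1) gives one multiplier serving all of $S$. Thus $\operatorname{bb}(u)\ge\chi(u)$.

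Conversely, partition $N_0$ into $\chi(u)$ classes, each served by one multiplier. Splitting off one class $S$ at a time, by branching on $\sum_{i\in S}\lambda_i$, gives a proof with $\chi(u)$ leaves.

For the last statement, suppose that $(u,b)$ and $(u,b')$ have been derived. Choose $M>\max_i|b_i-b_i'|$, and put

$$f:=u^\top x-\sum_i\min\{b_i,b'_i\}\lambda_i,\qquad \zeta:=\sum_{i:\,b_i>b_i'}\lambda_i .$$

Then $f\le M\zeta$ and $f\le M(1-\zeta)$. In terms of the slack $s:=M\zeta-f\ge0$, the second inequality reads $\zeta-s/(2M)\le\frac12$. Its MIR inequality is $\zeta-s/M\le0$, that is, $f\le0$.

So one MIR step takes the coordinatewise minimum of two right-hand sides. We apply this along a balanced binary tree whose leaves are the $\chi(u)$ inequalities $(u,b^y)$. ∎

*Proof of Theorem 2.* For $i\in I$ and an inequality $(w,b)$ valid for $\bar{\mathcal P}_i$, define

$$\phi_i(w,b):=\Big(1-\frac{b_i-w^\top p_i}{w^\top v}\Big)^+\in[0,1]\quad\text{if }w^\top v>0,$$

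and $\phi_i(w,b):=0$ otherwise. By (i), $\phi_i(L(u))\ge\frac12$. By (ii), for each row $a$, at most $\ell$ of the numbers $\phi_i(L(a))$ are nonzero.

*Claim.* Suppose that (1) holds and that each $(w^j,b^j)$ is valid for $\bar{\mathcal P}_i$, $i\in S$. Then there is $\nu\ge0$ with $\sum_j\nu_j\le1$ and

$$\phi_i(w,b)\le\sum_j\nu_j\phi_i(w^j,b^j)\qquad(i\in S\cap I).$$

To see this, we may assume that $w^\top v>0$. Put $\kappa_j:=\mu_j(v^\top w^j)^+$ and $\kappa:=\sum_j\kappa_j\ge w^\top v$. All slacks at $p_i$ are nonnegative, so

$$b_i-w^\top p_i\ \ge\ \sum_j\kappa_j\big(1-\phi_i(w^j,b^j)\big)\ \ge\ 0 .$$

The claim follows with $\nu_j:=\kappa_j/\kappa$.

*Rows.* Apply the claim with $S=\{i\}$. A set of rows that implies $L(u)$ at $z=\mathbf e_i$ must contain a row $a$ with $\phi_i(L(a))>0$. Hence $\operatorname{rows}(u)\ge|I|/\ell$.

*Rank.* For every split there is a partition $N_0=S\cup S'$ such that its two sides contain $\Delta_S$ and $\Delta_{S'}$. Within $\Delta_{N_0}$, these are exactly the sides of the split on $\sum_{i\in S}\lambda_i$. So each successive closure of $\mathcal Q$ is a polytope described by finitely many split cuts.

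By the claim, every inequality valid for $\mathcal Q$ has $\sum_{i\in I}\phi_i\le\ell$. Suppose that the bound $2^t\ell$ holds for the $t$-th closure. Applying the claim on $S$ and on $S'$ gives the bound $2^{t+1}\ell$ for its split cuts. Applying it on $N_0$ extends this to all inequalities valid for the next closure. Therefore $|I|/2\le2^{\operatorname{rk}(u)}\ell$.

*Branch-and-cut.* Process the cuts of a proof with ancestors first. Let $\Psi_i$ be the largest value of $\phi_i$ among the processed cuts whose node has $i$ in its index set, with $\Psi_i=0$ initially.

The split that generates a new cut partitions the index set of its node into two parts. On each part, the claim bounds $\phi_i$ of the new cut by $\Psi_i+\psi_i$, where $\psi\ge0$ is the contribution of the rows and $\sum_i\psi_i\le\ell$. Thus each cut increases $\sum_i\Psi_i$ by at most $2\ell$.

In the same way, each leaf gives $\frac12\le\Psi_i+\psi_i$ for the members of $I$ in its index set, with its own $\psi$. Summing over $I$, we get

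$$|I|/2\le2\ell\cdot\#\text{cuts}+\ell\cdot\#\text{leaves}.\qquad∎$$

## 3. Randomly rotated polytopes

Fix $d\ge3$ and a full-dimensional polytope $\mathcal P\subset\mathbb R^d$. Let $R_0,\dots,R_n$ be independent and uniform in $SO(d)$, and let $\mathcal P_i$ be any translate $R_i\mathcal P+t^i$. In particular, the polytopes may be placed so as to be disjoint. The substitution $x\mapsto x-\sum_i\lambda_it^i$ preserves all our quantities (compare [QL26a, Proposition 1]), so we take $t^i=0$.

Let $\beta=\beta_d$ be the unique solution of

$$\beta=\sum_{j=1}^{d-2}\Big(1-\frac{(d-1)\beta}{j}\Big)^+,\qquad\text{and let}\quad\gamma=\gamma_d:=\frac{d-2}{2d-3}.\tag{3}$$

| $d$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\beta_d$ | 1/3 | 2/5 | 6/13 | 24/47 | 20/37 |
| $\gamma_d$ | 1/3 | 2/5 | 3/7 | 4/9 | 5/11 |

**Theorem 3.** *Fix $d\ge3$ and $\mathcal P$. There is a constant $K=K(d)$ such that the following hold with probability tending to one as $n\to\infty$.*

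*(i) For every unit vector $u$,*
$$\operatorname{bb}(u)\le n^{\beta}\log^Kn,\qquad\operatorname{rows}(u)\le n^\gamma\log^Kn.$$

*(ii) The polytope $\mathcal D$ has $\Theta(n^{d-1})$ facets. All but $o(n^{d-1})$ of them are described by inequalities $L(u)$ with*
$$\operatorname{bb}(u)\ge \frac{n^{\beta}}{\log^{K}n},\qquad\min\{\operatorname{rows}(u),\operatorname{bc}(u),2^{\operatorname{rk}(u)}\}\ge \frac{n^\gamma}{\log^{K}n}.$$

Before turning to the proof, we record what follows by combining this with Theorem 1.

**Corollary 4.** *In the setting of Theorem 3, let $d\in\{3,4\}$. With probability tending to one, all but a vanishing fraction of the facets of $\mathcal D$ have*
$$\operatorname{bc}(u)=n^{\beta_d+o(1)},\qquad\operatorname{rk}(u)=\beta_d\log_2n+O(\log\log n).$$
*This size is achieved by branching alone, and also by MIR inequalities alone. The number of rounds needed to obtain all of $\mathcal D$ is likewise $\beta_d\log_2n+O(\log\log n)$.*

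For every fixed $d\ge3$, Theorem 3(ii) shows that a bounded number of MIR rounds misses almost all facets. So the question in [QL24] has a negative answer.

**Remark 5.** For $d=2$, both exponents in (3) vanish, in agreement with the exactness theorem of [QL24]. For large $d$, put $k=d-1$ and $\alpha=1-\beta$. Then (3) becomes
$$\sum_{j=0}^{k-1}\frac{(k\alpha-j)^+}{k-j}=1.$$
This forces $k\alpha=O(\sqrt k)$, and then $(k\alpha)^2/2\sim k$. Hence $1-\beta_d\sim\sqrt{2/d}$, so the exponent tends to that of complete enumeration.

### Scales

From now on, $k:=d-1$, $\Lambda:=(\log n)^{d+1}$, and $n$ is large. The letters $c,C$ denote positive constants that may change from line to line. These and all implied constants depend only on $\mathcal P$, unless we say otherwise.

We use the following parameters for each $\theta\in\{\beta,\gamma\}$. Let $J$ be the largest integer with $k\theta<k-J$, and put

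$$\delta:=n^{\theta-1},\qquad\tau_j:=n^{-\theta j/(k-j)}\quad(0\le j\le J).$$

The largest term in (3) is positive and at most $\beta$, which gives $\gamma\le\beta<(k-1)/k$. So $1\le J\le k-1$. In the sequence $1=\tau_0,\tau_1,\dots,\tau_J,\delta$, each term exceeds the next by a positive power of $n$.

Since $\tau_j/\delta=n^{1-k\theta/(k-j)}$, we have

$$\tau_j^{k-j}=(n\delta)^{-j},\qquad\prod_{j=1}^J\frac{\tau_j}\delta=n\delta\ \text{ if }\theta=\beta,\qquad\frac{\tau_1}{\delta}=n\delta\ \text{ if }\theta=\gamma.\tag{4}$$

We also have

$$\tau_j^{d-j}\le\delta\quad(1\le j\le J),\qquad\tau_J\,n^{-1/(k-J)}\le\delta.\tag{5}$$

Indeed, $\tau_j^{d-j}\le\tau_1/(n\delta)=n^{-k\theta/(k-1)}\le\delta$ because $\theta\ge\gamma$. The second inequality is equivalent to $k\theta\ge k-J-1$, which holds by the choice of $J$.

### Sampling

Cover $\mathbb R^d$ by finitely many full-dimensional simplicial cones, each contained in a normal cone of $\mathcal P$. For each of them, fix a linear map $T$ taking it onto $\mathbb R^d_+$. Call $i$ *shallow* for a unit vector $u$ if, for some such $T$, the vector $TR_i^\top u$ is nonnegative and the product of its coordinates is less than $\Lambda^2\delta$.

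Mark one edge of $\mathcal P$, and scale $\mathcal P$ so that this edge has length $2$. Write the marked edge of $\mathcal P_i$ as $[p_i-g_i,\,p_i+g_i]$. The $g_i$ are independent uniform unit vectors.

**Lemma 6.** *With probability tending to one, the following hold for both values of $\theta$.*

*(a) For all linearly independent $v_1,\dots,v_m$, the number of $i$ with $|g_i^\top v_l|\le2\delta$ for all $l$ is $O(n\delta^m/\operatorname{vol}(v_1,\dots,v_m)+\log n)$.*

*(b) For all $r>0$ and all $j$-dimensional subspaces $F$, the number of rows within distance $r$ of $F$ is $O(nr^{d-j}+\log n)$.*

*(c) For every unit vector $u$, the number of shallow indices is $O(n\delta\Lambda^3)$.*

*(d) Let $n'\in\{n,\lceil n^\gamma\rceil\}$ and $\rho>0$. Every convex body in $\{\|x\|\le\rho\}$ of volume at least $C\rho^d(\log n)/n'$ contains a positive multiple of a row of one of $\mathcal P_1,\dots,\mathcal P_{n'}$.*

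*Proof.* We use a standard consequence of the Vapnik–Chervonenkis relative deviation inequalities [BBL05, Theorem 5.1]. For a class of sets of bounded VC dimension and $m$ independent samples, with probability tending to one, every set in the class, of probability $p$ say, contains between $mp/2-C\log m$ and $2mp+C\log m$ samples. Sets defined by boundedly many polynomial inequalities of bounded degree form such a class [War68]. We apply this to the matrices $R_i$.

If a set is star-shaped about the origin, the probability that it contains a uniform unit vector is at most the fraction of the unit ball that it occupies. Equality holds for cones. The relevant volumes in (a), (b) and (c) are $O(\delta^m/\operatorname{vol}(v_1,\dots,v_m))$, $O(r^{d-j})$ and $O(\Lambda^2\delta\log^{d-1}n)$, respectively.

For (d), a largest simplex in the body has a constant fraction of its volume. We apply the lower sampling bound to the cone generated by that simplex and to the rotated copies of one facet normal of $\mathcal P$. ∎

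## 4. Upper bounds

Assume the conclusions of Lemma 6, and fix a unit vector $u$. For each index that is not shallow, we build a multiplier by repeatedly subtracting a multiple of a row from $u$. The residual shrinks through the scales $\tau_j$, and each row comes from a short list determined by the earlier ones.

Let $i$ be an index that is not shallow. Choose $T$ with $TR_i^\top u\ge0$, and use the coordinates given by $TR_i^\top$. This changes lengths and volumes by bounded factors. In these coordinates, the nonnegative orthant lies in a normal cone of $\mathcal P_i$. So every multiplier supported on nonnegative rows serves $i$.

Order the coordinates so that $u_1\ge\dots\ge u_d$. We have $u_1=\Theta(1)$ and $\prod_lu_l\ge\Lambda^2\delta$, so $u_{j+1}^{d-j}\ge c\Lambda^2\delta$ for $0\le j<d$. With (5), this gives

$$u_d\ge c\Lambda^2\delta,\qquad u_{j+1}\ge\tau_j\quad(1\le j\le J).\tag{6}$$

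Define $m^j\in\mathbb R^d$ by $m^j_l:=\min\{u_l,\tau_j\}$. For every set $H$ of coordinates containing $d$,

$$\prod_{l\in H}m_l^j\ge c\Lambda^2\delta\,\tau_j^{|H|-1}.\tag{7}$$

If $u_d>\tau_j$, this follows from $\tau_j\ge\Lambda^2\delta$. Otherwise it follows from $m^j_d=u_d$ and $m^j_l\ge cu_l\tau_j$.

Let $\det_j$ denote the determinant on the first $j$ coordinates.

**Lemma 7.** *There are nonnegative rows $a_1,\dots,a_J$ and vectors $w^0,\dots,w^J$ such that, for each $0\le j\le J$:*

*(a) $u-w^j$ is a combination of $a_1,\dots,a_j$ with all coefficients at least $c\tau_{j-1}$ (for $j=0$, this means $w^0=u$);*

*(b) $cm^j\le w^j\le Cm^j$;*

*(c) $|\det_{j+1}(a_1,\dots,a_j,w^j)|\ge c\tau_j$;*

*(d) if $j\ge1$, then $a_j$ is within distance $O(\tau_j/\tau_{j-1})$ of $\operatorname{span}(u,a_1,\dots,a_{j-1})$.*

*Proof.* The case $j=0$ is clear. Suppose that the statement holds for some $j<J$. Write $w:=w^j$, $m:=m^{j+1}$ and $\tau:=\tau_{j+1}$. By (b), there is a constant $\eta>0$ with $3\eta m\le w/2$.

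We first choose a box of acceptable residuals. The linear function
$$f(w'):=\det\nolimits_{j+2}(a_1,\dots,a_j,w,w')$$
has coefficients $O(\tau_j)$. By (c), its coefficient on $w'_{j+2}$ has absolute value at least $c\tau_j$. So one of $\eta m$ and $\eta m+\eta\tau\mathbf e_{j+2}$, which we call $\bar w$, has $|f(\bar w)|\ge c\tau_j\tau$. By (6), $m_{j+2}=\tau$, so $\eta m\le\bar w\le2\eta m$.

Let $E:=\{q:|q_l|\le\eta'm_l\text{ for all }l\}$, for a small enough constant $\eta'>0$. Then every $w'\in\bar w+E$ satisfies

$$|f(w')|\ge c\tau_j\tau,\qquad\eta m/2\le w'\le3\eta m\le w/2.\tag{8}$$

Now consider the zonotope
$$X:=[1,2](w-\bar w)+\sum_{l\le j}[0,\tau_j]\,a_l+E,$$
whose points have norm $O(\tau_j)$. It contains a translate of the parallelotope spanned by $w-\bar w$, the vectors $\tau_ja_l$ for $l\le j$, and the vectors $\eta'm_l\mathbf e_l$ for $l>j+1$. Since $\|\bar w\|=o(\tau_j)$, we obtain from (c), (7) and (4) that
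$$\operatorname{vol}X\ge c\,\tau_j^{j+1}\Lambda^2\delta\,\tau^{k-j-1}=c\Lambda^2\tau_j^d/n .$$

By Lemma 6(d), $X$ contains a positive multiple of a row $a_{j+1}$. Dividing by the coefficient of $w-\bar w$ gives
$$y\,a_{j+1}=w-w'+\sum_{l\le j}s_la_l,\qquad y>0,\quad w'\in\bar w+E,\quad0\le s_l\le\tau_j .$$
The right-hand side is at least $w/2$ and has norm $\Theta(\tau_j)$. Hence $a_{j+1}\ge0$ and $y=\Theta(\tau_j)$.

Set $w^{j+1}:=w'$. The old coefficients in (a) decrease by at most $\tau_j=o(\tau_{j-1})$, and the new one is $y$. This proves (a). Statement (b) follows from (8). So does (c), because the new determinant is $f(w')/y$. Finally, $w\in\operatorname{span}(u,a_1,\dots,a_j)$, so the distance in (d) is at most $\|w'\|/y=O(\tau/\tau_j)$. ∎

We will remove the last residual with the following observation.

$(*)$ *Let $1\le s\le d$. If each of the vectors $\pm\mathbf e_l\in\mathbb R^s$ is perturbed by at most $1/(2d)$ in each coordinate, then their convex hull still contains $0$.*

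Indeed, any nonzero linear function is negative on one of the two perturbed vectors belonging to its largest coefficient in absolute value.

*Proof of Theorem 3(i).* **Leaves.** Take $\theta=\beta$. For an index $i$ that is not shallow, apply Lemma 7, and put $w:=w^J$ and $r:=(\Lambda/n)^{1/(k-J)}$. Let $B$ be the box of vectors that vanish on the first $J+1$ coordinates and are bounded by $1/(2d)$ on the others. For each $q\in\{\pm\mathbf e_l:l>J+1\}$, let
$$X_q:=[1,2]w+\sum_{l\le J}[0,\tau_J]\,a_l+r\tau_J(q+B).$$

By (5) and (6), $r\tau_J\le\Lambda\delta=o(\min_lw_l)$. So every point of $X_q$ is at least $w/2$ and has norm $\Theta(\tau_J)$. By Lemma 7(c),
$$\operatorname{vol}X_q\ge c\,\tau_J^{J+1}(r\tau_J)^{k-J}=c\Lambda\tau_J^d/n.$$
Hence $X_q$ contains a positive multiple of a row. This row is nonnegative, and it lies within distance $O(r)$ of $\operatorname{span}(u,a_1,\dots,a_J)$.

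By $(*)$, a convex combination of these multiples equals $tw+\sum_ls_la_l$, with $t\ge1$ and $0\le s_l\le\tau_J$. By Lemma 7(a), $u$ is therefore a nonnegative combination of $a_1,\dots,a_J$ and these at most $2d$ further rows.

We now count the sets of rows that can arise as $i$ varies, measuring distances in the original coordinates. Given $a_1,\dots,a_{j-1}$, the span in Lemma 7(d) has dimension $j$. By Lemma 6(b) and (4), the number of possibilities for $a_j$ is
$$O\big(n(\tau_j/\tau_{j-1})^{d-j}+\log n\big)=O(\tau_j/\delta).$$
Given $a_1,\dots,a_J$, each further row has $O(nr^{k-J}+\log n)=O(\Lambda)$ possibilities. By (4), there are $O(n^\beta\Lambda^{2d})$ sets in all.

Choose one multiplier supported on each set. It serves every index that gave rise to that set. Adding one multiplier for each shallow index gives $\chi(u)=O(n^\beta\Lambda^{2d})$, and Theorem 1 applies.

**Rows.** Take $\theta=\gamma$. For an index $i$ that is not shallow, put $w:=w^1$. For each $q\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, consider the box
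$$w+\tfrac12\operatorname{Diag}(w)\big(q+[-\tfrac1{2d},\tfrac1{2d}]^d\big).$$
Its points are nonnegative and have norm $O(\tau_1)$. By (7) and (4), its volume is at least $c\Lambda^2\delta\tau_1^{d-1}=c\Lambda^2\tau_1^d/n^\gamma$.

By Lemma 6(d) and $(*)$, $w$ lies in the cone generated by the nonnegative rows of $\mathcal P_1,\dots,\mathcal P_{\lceil n^\gamma\rceil}$. Together with $a_1$, these rows support a multiplier serving $i$.

So it suffices to keep the rows of those polytopes, the $O(\tau_1/\delta)=O(n^\gamma)$ possibilities for $a_1$, and the rows of the shallow polytopes. Thus $\operatorname{rows}(u)=O(n^\gamma\Lambda^3)$. ∎

## 5. Lower bounds

We show that, for many indices, no choice of $j$ admissible rows leaves a residual much smaller than $\tau_j$. This will limit how many of those indices one multiplier can serve.

Almost surely, each row belongs to exactly one polytope, which we call its *owner*. The normal cones of $\mathcal P$ are pointed. So there is $C_1\ge1$ with $\sum_l\|v_l\|\le C_1\|\sum_lv_l\|$ whenever the $v_l$ lie in one of them. Put $C_0:=dC_1$.

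Fix a unit vector $u$ and $\theta\in\{\beta,\gamma\}$. Call $i$ *close* if $u$ is maximized over $\mathcal P_i$ at an endpoint of the marked edge, and $|g_i^\top u|\le\delta$.

Call a close index $i$ *exceptional* if, for some $1\le j\le J$, there are at most $j$ linearly independent rows $a_l$, none owned by $\mathcal P_i$, and real numbers $s_l$, such that

$$|s_l|\le C_0,\qquad|s_l\,g_i^\top a_l|\le C_0\delta,\qquad\Big\|u-\sum_ls_la_l\Big\|\le d\,\tau_j/\Lambda.\tag{9}$$

Let $I_\theta(u)$ be the set of close indices that are not exceptional.

The next lemma lets $k$ of the polytopes be fixed in advance, because a facet normal depends on the polytopes that determine it.

**Lemma 8.** *There is $c_0=c_0(\mathcal P)>0$ with the following property. Fix $R_0,\dots,R_{k-1}$ and a unit vector $u$ that is parallel to no row of $\mathcal P_0,\dots,\mathcal P_{k-1}$. Then $|I_\theta(u)|\ge c_0n\delta$ with probability tending to one.*

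*Proof.* Let $i\ge k$. Near a unit vector whose maximizing face in $\mathcal P$ is exactly the marked edge, every vector is maximized at an endpoint of that edge. Since $R_i^\top u$ is uniform, $i$ is close with probability $\Theta(\delta)$. By Chebyshev's inequality, there are at least $cn\delta$ close indices with probability tending to one. By Markov's inequality, it remains to show that $i$ is exceptional with probability $o(\delta)$.

For a row $a$ of a fixed polytope, the probability that $|g_i^\top u|\le\delta$ and $|g_i^\top a|\le1/\Lambda$ is $O(\delta/\Lambda)$, with a constant depending on the fixed data. We discard these events. We then condition on a value of $R_i$ for which $i$ is close, and show that (9) has probability $o(1)$.

Fix $j$, and put $t:=\tau_j/\Lambda$. Given a solution of (9), round each $s_l$ toward zero to a multiple of $t$. The first two conditions persist, and the error in the third is at most $2dt$. Rows of the fixed polytopes disappear, because their coefficients were at most $C_0\delta\Lambda<t$ in absolute value.

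Group the remaining nonzero terms by owner. We obtain vectors $x_m=R_{i_m}\xi_m$, $m=1,\dots,p$, with distinct indices $i_m\ge k$ different from $i$, such that
$$\|\xi_m\|\le C,\qquad|g_i^\top x_m|\le C\delta,\qquad\Big\|u-\sum_mx_m\Big\|\le2dt .$$
Here $\xi_m$ is a nonzero point of $t\Gamma_m$, where $\Gamma_m$ is a lattice generated by $j_m$ linearly independent unit facet normals of $\mathcal P$, and $\sum_mj_m\le j$. We may number the groups so that $\|\xi_1\|\ge1/(2d)$.

There are $O(n^p)$ choices of owners and lattices. For fixed $\xi_m$, the $x_m$ are independent and uniform on spheres of radii $\|\xi_m\|$. Among the points of $t\Gamma_m$ of norm at most $C$, only $O(t^{1-j_m})$ have their norm in a given interval of length $O(t)$. Nonzero points have norm at least $ct$. Summing over such intervals, for $m\ge2$ we get
$$\sum_{\xi_m}\Pr\big(|g_i^\top x_m|\le C\delta\big)\le\sum_{\xi_m}\frac{C\delta}{\|\xi_m\|}=O(\delta\,t^{-j_m}\log n).$$

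Given $x_2,\dots,x_p$, the vector $x_1$ must lie in a prescribed ball of radius $2dt$. This confines $\|\xi_1\|$ to an interval of length $4dt$, and leaves $O(t^{1-j_1})$ choices of $\xi_1$. For each of them, $x_1$ lies both in the ball and in the slab $|g_i^\top x|\le C\delta$ with probability $O(\delta t^{d-2})$.

Since $p\le j$ and $n\delta\ge1$, the union bound and (4) give total probability
$$O\big((n\delta)^j\,t^{k-j}\log^dn\big)=O\big(\Lambda^{-(k-j)}\log^dn\big)=o(1).\qquad∎$$

Call $u$ *typical* if $|I_\theta(u)|\ge c_0n^\theta$ for both values of $\theta$.

**Lemma 9.** *Assume the conclusion of Lemma 6(a). For every typical $u$, we have $\operatorname{bb}(u)\ge cn^\beta/\Lambda^{d}$, and each of $\operatorname{rows}(u)$, $\operatorname{bc}(u)$ and $2^{\operatorname{rk}(u)}$ is at least $cn^\gamma/\Lambda$.*

*Proof.* **Leaves.** Take $\theta=\beta$ and $I:=I_\beta(u)$. By Theorem 1, it suffices to show that a multiplier $y$ serves $O(\Lambda^J)$ members of $I$.

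By Carathéodory's theorem and (2), we may assume that the support of $y$ is linearly independent. Write $u=\sum_lv_l$ with $v_l=y_la_l$. If $y$ serves a close index $i$, then by (2) all the $v_l$ are maximized at the same endpoint of the marked edge. The numbers $g_i^\top v_l$ then have a common sign and sum to $g_i^\top u$. Consequently,

$$|g_i^\top v_l|\le\delta\quad\text{and}\quad\|v_l\|\le C_1\qquad\text{for all }l.\tag{10}$$

At most $d$ polytopes own a row in the support. So we may assume that $y$ serves some $i\in I$ for which $\mathcal P_i$ owns none of them.

Let $V_j$ be the largest volume spanned by $j$ of the $v_l$, with $V_j:=0$ if there are fewer than $j$. Then $V_1\ge1/d$. We claim that
$$V_{j+1}>(\tau_j/\Lambda)V_j\qquad(1\le j\le J).$$

Otherwise, take the first $j$ for which this fails, and let $v_1,\dots,v_j$ attain $V_j>0$. Every $v_l$ is within distance $V_{j+1}/V_j\le\tau_j/\Lambda$ of their span. Its projection onto that span has coefficients of absolute value at most $1$, since an exchange would otherwise increase $V_j$. Summing over $l$, we find that $u$ is within $d\tau_j/\Lambda$ of a combination of $v_1,\dots,v_j$ with coefficients of absolute value at most $d$. By (10), this is a solution of (9), contrary to $i\in I$.

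Thus some $J+1$ of the $v_l$ span a volume of at least $d^{-1}\Lambda^{-J}\prod_{j=1}^J\tau_j$. By (10), Lemma 6(a) and (4), the number of close indices served by $y$ is
$$O\Big(\Lambda^J\,n\delta\prod_{j=1}^J\frac\delta{\tau_j}+\log n\Big)=O(\Lambda^J).$$

**Rows, cuts and rounds.** Take $\theta=\gamma$. We apply Theorem 2 with $I:=I_\gamma(u)$, the midpoints $p_i$ of the marked edges, and $v:=2\delta u$.

For every $w$, we have $h_i(w)-w^\top p_i\ge|g_i^\top w|$. Equality holds when $w=u$ and $i$ is close. So hypothesis (i) holds.

If a row $a$ satisfies $a^\top(p_i+v)>h_i(a)$, then $|g_i^\top a|<2\delta$. Suppose that this happens for some $i\in I$ such that $\mathcal P_i$ does not own $a$. Then
$$\operatorname{vol}(u,a)=\|u-(a^\top u)a\|>\tau_1/\Lambda,$$
since otherwise (9) would hold with $j=1$. By Lemma 6(a) and (4), the number of indices counted in hypothesis (ii) is $O(\Lambda n\delta^2/\tau_1+\log n)=O(\Lambda)$. If there is no such $i$, that number is at most one. So Theorem 2 applies with $\ell=O(\Lambda)$. ∎

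*Proof of Theorem 3(ii).* For a $k$-element set $S\subseteq N_0$, let $U_S$ be the set of unit vectors $u$ with the following property: each $\mathcal P_i$, $i\in S$, has an edge consisting of maximizers of $u$, and these $k$ edges have linearly independent directions. We have $|U_S|=O(1)$.

By §1.2, each $u\in U_S$ gives a facet of $\mathcal D$. Every other facet is described by some $\lambda_i\ge0$, or is determined by $k$ edges from at most $k-1$ polytopes. There are $O(n^{k-1})$ such facets.

The set $U_S$ is nonempty with positive probability. Indeed, we can rotate the $k$ polytopes so that their marked edges have independent directions and are exactly the maximizing faces of one common vector. This configuration persists under small changes of the rotations.

Almost surely the sets $U_S$ are disjoint, because edge directions from $d$ different polytopes are linearly independent. The sum $\sum_S|U_S|$ has mean $\Theta(n^k)$. Its variance is $O(n^{2k-1})$, because terms with disjoint sets $S$ are independent. So $\mathcal D$ has $\Theta(n^k)$ facets with probability tending to one.

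Now condition on the rotations indexed by $S$. Almost surely, no $u\in U_S$ is parallel to a row of one of these polytopes, because $u$ is also orthogonal to an edge of another one. By Lemma 8 and dominated convergence, the probability that $U_S$ contains a vector that is not typical is $o(1)$. By symmetry, this probability does not depend on $S$.

By Markov's inequality, with probability tending to one, only $o(n^k)$ members of $\bigcup_SU_S$ are not typical. Lemma 9 applies to all the others. ∎

## 6. Outlook

For $d\ge5$, our results leave the exponents of $\operatorname{bc}(u)$ and $2^{\operatorname{rk}(u)}$ between $\gamma_d$ and $\beta_d$. Theorem 2 cannot narrow this gap, because it also bounds $\operatorname{rows}(u)$, whose exponent is exactly $\gamma_d$. It would be interesting to know whether reusing cuts makes branch-and-cut polynomially cheaper than branching in these dimensions.

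Our bounds concern the exact derivation of facets, which corresponds to objectives for which all $n+1$ alternatives tie. They do not predict the work needed for an objective chosen independently of the polytopes. A natural next step is to find how the exponents decrease when an additive error is allowed.
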